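\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Relax}{\textnormal{\textsc{Relax}}}
\allowdisplaybreaks

\begin{document}
\title{\bf Zeroth-order Powerball Descent Approaches the Rate
$T^{-(1+\gamma)/(2\gamma)}$\\ on Convex Generalized Linear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The powerball map $\sgn(d)|d|^\gamma$ has been proposed as a way to accelerate
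distributed zeroth-order (ZO) optimization, but the rates stated for it are the
same as for $\gamma=1$. We show that the map does change the rate exponent.
We study random-direction descent with noiseless function values, no momentum and
stepsizes fixed in advance, where the map is applied after averaging over the
network. The cost is a smooth sum of $n$ arbitrary convex losses of linear forms
on $\R^p$. For every $\gamma\in(0,1)$ we construct stepsizes that, with a
polynomially small probing radius, give expected last-iterate error
$T^{-(1+\gamma)/(2\gamma)+o(1)}$. Here $n$, $p$ and the conditioning of the linear
forms are fixed, and the hidden constants are very large. Conversely, with exact
directional derivatives and $p\ge C^{1/\gamma}$, no deterministic nonnegative
schedule improves this exponent by more than $Cp^{-\gamma/2}/\gamma$, even on
separable costs. Thus in large fixed dimension the best exponent is close to $1$
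for the linear method, to $3/2$ for $\gamma=1/2$, and to $2$ for $\gamma=1/3$.
\end{abstract}

\section{Introduction}
Consider $n$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\phi_i(\ip{a_i}{x}),
\end{equation}
where the losses $\phi_i$ are convex, the $a_i$ are unit vectors, and agent $i$ can
only evaluate $f_i$. This is empirical risk minimization for a generalized linear
model. With $n=p$ it also covers every convex quadratic, and every convex function
that is separable in an unknown orthonormal basis.

The powerball map $\sigma(d,\gamma)=\sgn(d)|d|^\gamma$ was introduced for gradient
descent in \cite{yuan}. Zhang and Bailey \cite{zb} applied it to ZO estimates in
order to accelerate a distributed method. Their evidence of acceleration is
numerical: the rate they state for stochastic nonconvex costs,
$\mathcal O(\sqrt{p/(nT)})$, was already known for $\gamma=1$. Their proof also
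equates the means of the raw and the transformed estimates, which is not valid for
$\gamma<1$, and we do not use it. The sequel \cite{zoom} observes that transforming
before averaging can reverse the network direction. It lets the nonlinear term
vanish with the stepsize, and notes that the exponent does not improve. This leaves
the motivating question open: can the powerball map improve the worst-case rate of a
ZO method, and by how much?

We study this question for the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\eta_k\,\sigma(d_k,\gamma)\,u_k ,
\end{equation}
where $u_k$ is a random direction, $d_k$ is a difference quotient of $f$ along $u_k$,
and the stepsizes $\eta_k$ are fixed before the run.

For $\gamma=1$ and a constant stepsize, the rate on smooth convex costs is
$\mathcal O(p/T)$ \cite{ns}. With exact gradients, long steps accelerate gradient
descent \cite{grimmer,silver}. The best dimension-free exponent of a deterministic
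schedule is $\log_2(1+\sqrt2)\approx1.27$ \cite{silver,yeliu,jeong}, and random
schedules can exceed it \cite{breaks}. On separable strongly convex costs, random
steps give full acceleration \cite{arcsine}. Long steps along a ravine, separated by
short steps that return to it, are analyzed in \cite{ddj} with adaptive stepsizes
under fourth-order growth. The closest construction to ours is the nested schedule
of \cite{bsls}, for sums of well-conditioned functions on orthogonal subspaces.
Cutting-plane methods are much faster than all of these in fixed dimension
\cite{bzj}, but they store and adapt to past answers. We know of no earlier result
showing that \eqref{eq:iter} has a better worst-case exponent for $\gamma<1$ than for
$\gamma=1$.

This paper makes two contributions.
\begin{enumerate}
\item For every $\gamma\in(0,1)$ we give a deterministic schedule with error
$T^{-(1+\gamma)/(2\gamma)+o(1)}$ on smooth problems \eqref{eq:problem}
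(Theorem~\ref{thm:upper}). The bound is uniform over the losses and needs no growth
condition. It is asymptotic in $T$, with $n$, $p$ and the conditioning of the $a_i$
fixed, and it needs noiseless values and a small probing radius.
\item For $\gamma\in(0,1]$, $p\ge C^{1/\gamma}$ and exact directional derivatives, we
show that no deterministic nonnegative schedule has an exponent larger than
$\frac{1+\gamma}{2\gamma}+\frac C\gamma p^{-\gamma/2}$ (Theorem~\ref{thm:lower}). The
hard costs have the form \eqref{eq:problem} with orthonormal $a_i$.
\end{enumerate}

The following heuristic explains the exponent. Steps of size $\eta$ can make a curved
direction oscillate with amplitude $\eta^{1/(1-\gamma)}$. Random directions pass this
oscillation on to the flat directions, so one needs
$\sqrt T\eta^{1/(1-\gamma)}\lesssim1$. A ravine of slope $\epsilon$ can be traversed
only if $T\eta\epsilon^\gamma\gtrsim1$. Together these give
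$\epsilon\approx T^{-(1+\gamma)/(2\gamma)}$. To attain this value, a schedule must
return to the bottom of the ravine after each long step in only $T^{o(1)}$ iterations.

Section~\ref{sec:prelim} collects the tools and assumptions. Section~\ref{sec:alg}
describes the schedule and proves the upper bound. Section~\ref{sec:lower} proves the
lower bound, and Section~\ref{sec:conc} concludes.

\medskip\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm, $g=\nabla f$,
$g_k=g(x_k)$, and $f^*$ is the minimum of $f$. A family of sets is \emph{downward
closed} if it is nonempty and contains all subsets of its members.

\section{Preliminaries}\label{sec:prelim}

\subsection{Smooth Convex Functions}
A function is $L$-smooth if its gradient is $L$-Lipschitz. Given weights $h_k\ge0$, the
\emph{proximal sequence} from a point $z_s$ is defined by
$z_{k+1}=z_k-h_kg(z_{k+1})$ for $k\ge s$. We use such sequences only in the analysis.
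Estimates of the following kind are classical \cite{brezis,guler}.

\begin{lemma}\label{lem:prox}
Let $f$ be convex and $1$-smooth, and let $\tau=\sum_{s\le k<t}h_k>0$.
\begin{enumerate}
\item[(a)] $\|g(z_k)\|$ is nonincreasing. So is the distance between two proximal
sequences with the same weights.
\item[(b)] For every $z$, $\ \|g(z_t)\|\le\|g(z)\|+\|z_s-z\|/\tau$.
\item[(c)] For every $x$,
$\ \|x-h_kg(x)-z_{k+1}\|^2\le\|x-z_k\|^2+h_k^2\|g(x)\|^2-2h_k\|g(x)-g(z_{k+1})\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the monotonicity of $g$.

For (b), put $\tau_k=\sum_{s\le i<k}h_i$. By convexity and (a), the quantity
\[
\tfrac12\|z_k-z\|^2+\tau_k(f(z_k)-f(z))+\tfrac12\tau_k^2\|g(z_k)\|^2
\]
is nonincreasing. Since $f(z_t)-f(z)\ge-\|g(z)\|\|z_t-z\|$, we get
$\tau^2\|g(z_t)\|^2\le\tau^2\|g(z)\|^2+\|z_s-z\|^2$.

For (c), put $w=x-h_kg(x)-z_{k+1}$ and $v=g(x)-g(z_{k+1})$, so that $x-z_k=w+h_kv$.
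Cocoercivity gives $\ip wv\ge\|v\|^2-h_k\ip{g(x)}v$. Now expand $\|w+h_kv\|^2$ and use
$\|v\|^2-2\ip{g(x)}v\ge-\|g(x)\|^2$.
\end{proof}

\subsection{Gradient Approximation}
The directions $u_k$ are independent and uniform on the unit sphere, and the agents
generate them from a common seed. Agent $i$ computes the scalar
$(f_i(x_k+\delta u_k)-f_i(x_k-\delta u_k))/(2\delta)$, or its one-sided version. The
agents average these scalars along a spanning tree of a connected graph, and $d_k$ is
the average. Starting from a common $x_0$, they therefore hold the same iterate at all
times. We use only the property
\begin{equation}\label{eq:oracle}
|d_k-\ip{g_k}{u_k}|\le L\delta .
\end{equation}
The case $\delta=0$ means exact directional derivatives.

\subsection{Powerball Term}
We apply $\sigma$ after averaging because the other order is biased. For example, the
local derivatives $2,-1,-1$ sum to zero, while their transforms sum to $2^\gamma-2$.

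By rotational symmetry, $\E[\sigma(\ip vu,\gamma)u]=c_0\|v\|^{\gamma-1}v$, where
$c_0=\E|u_1|^{1+\gamma}\in[p^{-1},p^{-(1+\gamma)/2}]$ and $u_1$ is a coordinate of a
uniform unit vector $u$. Also $|\sigma(d,\gamma)-\sigma(d',\gamma)|\le2|d-d'|^\gamma$. Put
\[
\omega_k=\eta_k\|g_k\|^\gamma,\qquad h_k=c_0\eta_k\|g_k\|^{\gamma-1}.
\]
For $L=1$, iteration \eqref{eq:iter} becomes
\begin{equation}\label{eq:decomp}
x_{k+1}=x_k-h_kg_k+\xi_k+\beta_k,\qquad
h_k\|g_k\|\le\omega_k,\quad\|\xi_k\|\le2\omega_k,\quad\|\beta_k\|\le2\eta_k\delta^\gamma,
\end{equation}
where $\xi_k$ has mean zero given the past. If $g_k=0$, any finite $h_k$ satisfies
\eqref{eq:decomp}; we then take $h_k=c_0\eta_k\epsilon^{\gamma-1}$, with $\epsilon$ from
\eqref{eq:params}. All proximal sequences below use these weights $h_k$.

\subsection{Assumptions}
\begin{assumption}\label{as:smooth}
The cost $f$ is $L$-smooth and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.
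\end{assumption}
\begin{assumption}\label{as:ridge}
The cost has the form \eqref{eq:problem} with convex differentiable $\phi_i$. Every
matrix whose columns are linearly independent vectors among $a_1,\dots,a_n$ has
smallest singular value at least $1/\varkappa$.
\end{assumption}
Every fixed family of unit vectors satisfies the last condition for some $\varkappa$,
and an orthonormal family satisfies it with $\varkappa=1$.

We normalize so that $L=R=1$ and $x^*=0$. To undo the normalization, multiply the
stepsizes by $R^{1-\gamma}L^{-\gamma}$.

Subtract from each $\phi_i$ its tangent at $0$. Since $g(0)=0$, this changes $f$ only by
a constant. Splitting each loss into its two half-lines then gives
\[
f(x)=f^*+\sum_{m\in\cM}\varphi_m(\ip{a_m}x).
\]
Here $\cM$ is a set of $2n$ \emph{modes}, the $a_m$ are the vectors $\pm a_i$, and each
$\varphi_m$ is convex, differentiable and zero on $(-\infty,0]$.

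Each $\varphi_m'$ is $1$-Lipschitz, because the restriction of $f$ to the line $\R a_m$ is
$1$-smooth and is the sum of $\varphi_m$ and a convex function. For $G>0$ define
\[
\psi_m(x)=\varphi_m'(\ip{a_m}x),\qquad b_m(G)=\sup\{t:\varphi'_m(t)\le G\}\in(0,\infty].
\]
Then $\psi_m(x)>G$ if and only if $\ip{a_m}x>b_m(G)$. Also
$b_m(G')\ge b_m(G)+G'-G$ for $G'\ge G$.

\begin{lemma}\label{lem:ridge}
Let $C_0=\varkappa\sqrt n$.
\begin{enumerate}
\item[(a)] For every $x$,
$\ C_0^{-1}\max_m\psi_m(x)\le\|g(x)\|\le2n\max_m\psi_m(x)$.
\item[(b)] If a proximal sequence has $\|g(z_t)\|\ge4nG$, then some mode $m$ has
$\psi_m(z_s)>G$ and
\[
\ip{a_m}{z_s}-\max\{\ip{a_m}{z_t},b_m(G)\}\ge\frac{\tau\|g(z_t)\|^2}{4nC_0\|g(z_s)\|}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The upper bound is clear. The modes with $\psi_m(x)>0$ have $\ip{a_m}x>0$, so the
convex hull of their vectors misses the origin. Its point of least norm is a convex
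combination of affinely independent vectors $a_m$ that lie on a hyperplane missing the
origin. These vectors are linearly independent, so that point has norm at least $1/C_0$.
Hence $\|g(x)\|\ge\sum_m\psi_m(x)/C_0$.

(b) Let $F(x)=\sum\varphi_m(\max\{\ip{a_m}x,b_m(G)\})$, summed over the modes with
$b_m(G)<\infty$. This function is convex. It has the subgradient
$v(x)=\sum_{m:\psi_m(x)>G}\psi_m(x)a_m$, and $\|v(x)-g(x)\|\le2nG$. By
Lemma~\ref{lem:prox}(a), for $s\le k<t$,
\[
F(z_k)-F(z_{k+1})\ge h_k\ip{v(z_{k+1})}{g(z_{k+1})}\ge\tfrac12h_k\|g(z_t)\|^2 .
\]
So one term of $F$ decreases by at least $\tau\|g(z_t)\|^2/(4n)$ between $z_s$ and $z_t$.
Its mode has $\psi_m(z_s)>G$, and its slope on the relevant interval is at most
$\psi_m(z_s)\le C_0\|g(z_s)\|$.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
The algorithm is \eqref{eq:iter}, so only the list of stepsizes has to be specified.
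Fix $\gamma\in(0,1)$ and a large integer $q$ with
$\frac{2\gamma}{1+\gamma}+\frac4q\le1$. Define $\epsilon$ and the other parameters by
\begin{equation}\label{eq:params}
T=\epsilon^{-\frac{2\gamma}{1+\gamma}-\frac4q},\quad K=\epsilon^{-1/q^2},\quad P=K^q,\quad
J=q^2+1,\quad W=K^{25\cdot4^n},\quad H=K^{40}W .
\end{equation}
The \emph{levels} are $G_j=K^j\epsilon$ for integers $j$, so that $G_J=K$. Let
$Z_j=\{x:\|g(x)\|\le G_j\}$.

The schedule tries every coarse description of the losses. Put
\[
\gap_{m,j}=b_m(G_{j+3})-b_m(G_{j-2})\ge G_j ,
\]
with the value $\infty$ when $b_m(G_{j+3})=\infty$. A \emph{table} is a choice of
$\Delta_{m,j}\in\{G_j,\dots,G_J\}$ for all $m\in\cM$ and $0\le j\le J$. The table is
\emph{correct} if each $\Delta_{m,j}$ is the smallest level that is at least
$\min\{\gap_{m,j},G_J\}$. The number of tables depends only on $n$ and $q$.

Algorithm~\ref{alg:relax} uses a table and a stepsize cap $\bar\eta$. Its purpose is to
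move a point within distance $\rho$ of $Z_\ell$ into $Z_{\ell+4}$. The argument $\cF$ is a
downward closed family of subsets of $\cM$. It lists the sets of modes that may be steep
at the same time. The main point of the analysis is that each recursive call may drop
one member of $\cF$. The depth of the recursion is then at most $4^n$, however many
levels there are.

\begin{algorithm}[ht]
\caption{$\Relax(\cF,\ell,\rho)$, for $\ell\ge0$ and $0<\rho\le2$}\label{alg:relax}
\begin{algorithmic}[1]
\STATE If $\cF=\{\emptyset\}$, return.
\FOR{each integer $j\ge\ell+4$ with $G_j<2\rho$, in decreasing order (\emph{phase} $j$)}
\STATE Choose $m^*\in\bigcup\cF$ with the largest $\Delta_{m,j}$, and a maximal member
$S$ of $\cF$ that contains $m^*$.
\STATE Set $\Lambda=K^{12}\min\{\rho,\Delta_{m^*,j}\}$ and $s=0$.
\WHILE{$s<\Lambda$}
\STATE Set $r=\min\big\{(G_j+\min\{s,\Lambda-s\})/H,\ \bar\eta\,G_{j+6}^\gamma\big\}$.
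\STATE Take one step \eqref{eq:iter} with stepsize $r/G_{j+6}^\gamma$ (a \emph{main step}
of this call).
\STATE Call $\Relax(\cF\setminus\{S\},\,j+2,\,K^{12}r)$, and set $s\leftarrow s+r$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The full schedule}\label{alg:full}
\begin{algorithmic}[1]
\FOR{$i=0,1,\dots$, as long as $\rho_i:=2P^{-i}\ge P^3G_{4i}$ (\emph{round} $i$)}
\STATE Define $y_i$ by $y_i^{1+\gamma}=\rho_iG_{4i}^\gamma/P^3$, and set
$\bar\eta=y_i^{1-\gamma}$.
\STATE For each table in turn, call $\Relax(2^{\cM},4i,\rho_i)$.
\ENDFOR
\STATE Append zero stepsizes until there are $T$ steps.
\end{algorithmic}
\end{algorithm}

Neither algorithm looks at the iterates or at the losses. In each round
$G_{4i}\le y_i\le\min\{\rho_i,1\}$, so $\epsilon^{1-\gamma}\le\bar\eta\le1$.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,1)$ and $\zeta>0$. There are $q=q(n,\gamma,\zeta)$ and
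$T_0=T_0(n,p,\varkappa,\gamma,\zeta)$ with the following property. Suppose that
Assumptions~\ref{as:smooth} and~\ref{as:ridge} hold, that $T\ge T_0$, and that
\eqref{eq:oracle} holds with $\delta\le RT^{-3/\gamma^2}$. Then iteration
\eqref{eq:iter} with the stepsizes of Algorithm~\ref{alg:full} satisfies
\[
\E f(x_T)-f^*\le LR^2\,T^{-\frac{1+\gamma}{2\gamma}+\zeta}.
\]
\end{theorem}

The proof uses four lemmas. Throughout, $q$ is fixed and $T$ is large. Hence $K$ exceeds
any fixed multiple of $\log K$, where the multiple may depend on $n,p,\varkappa,\gamma,q$.
By \eqref{eq:params}, $T\le1/\epsilon$ and $\delta^\gamma\le\epsilon^3$.

Each nonzero step has a \emph{nominal length} $r_k$ and a level $\Gamma_k$, namely the
values $r$ and $G_{j+6}$ of Algorithm~\ref{alg:relax}. Thus
$\eta_k=r_k\Gamma_k^{-\gamma}$. Call the step \emph{valid} if $\|g_k\|\le\Gamma_k$. A valid
step satisfies
\begin{equation}\label{eq:valid}
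\omega_k\le r_k,\qquad\|x_{k+1}-x_k\|\le2r_k,\qquad h_k\ge\frac{r_k}{p\Gamma_k}.
\end{equation}

\begin{lemma}\label{lem:size}
Let $d=|\cF|-1$. For every table, the steps of $\Relax(\cF,\ell,\rho)$, including those
of its recursive calls, satisfy
\[
\sum r_k\le K^{25d}\rho,\qquad\sum r_k^2\le K^{-24}\rho^2 .
\]
Their number is at most $(KH)^{2d}\big(1+\rho/(\bar\eta G_{\ell+4}^\gamma)\big)$.
\end{lemma}
\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. In each phase $G_j\le\Lambda/2$. So a
main step has $r\le\Lambda/H\le K^{12}\rho/H$, and its recursive call has radius
$K^{12}r\le\rho/2$. The main steps of a phase have total length at most $2\Lambda$. There
are at most $J$ phases, so all main steps together have length at most $K^{13}\rho/2$.

A main step and its recursive call contribute at most $2K^{12+25(d-1)}r$ to the first
sum, and at most $2r^2$ to the second. This gives both bounds, since $H\ge K^{49}$.

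A main step at which the cap is inactive either multiplies $G_j+s$ by $1+1/H$ or
multiplies $G_j+\Lambda-s$ by $1-1/H$. A phase thus has $\mathcal O(H\log K)$ such steps.
It has at most $2\Lambda/(\bar\eta G_{j+6}^\gamma)$ capped steps. So there are at most
$KH(1+\rho/(\bar\eta G_{\ell+4}^\gamma))$ main steps in all. Since
$r\le\bar\eta G_{j+6}^\gamma$, each main step and its recursive call take at most
$1+(KH)^{2d-2}(1+K^{12})\le(KH)^{2d-1}$ steps.
\end{proof}

\begin{lemma}\label{lem:track}
The following event $\mathcal E$ has probability at least $1-T^2e^{-K^2/32}$. For all
$s<t$ such that the steps $s,\dots,t-1$ are valid, the proximal sequence from $z_s=x_s$
satisfies
\[
\|x_t-z_t\|\le K\Big(\sum_{s\le k<t}r_k^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $s<t$, and stop the process before its first invalid step. Let
$B=\sum_{s\le k<t}r_k^2$, which is deterministic. The function
$\Theta(w)=(\|w\|^2+B)^{1/2}$ is $1$-Lipschitz and $B^{-1/2}$-smooth. The vector
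$w_k=x_k-h_kg_k-z_{k+1}$ is determined by the past. By Lemma~\ref{lem:prox}(c),
\eqref{eq:decomp} and \eqref{eq:valid},
\[
\Theta(x_{k+1}-z_{k+1})\le\Theta(x_k-z_k)+\frac{5r_k^2}{2\sqrt B}
+\ip{\nabla\Theta(w_k)}{\xi_k}+\|\beta_k\| .
\]
We have $\sum\|\beta_k\|\le2(\delta/\epsilon)^\gamma\sqrt{TB}\le\sqrt B$. The inner
products are martingale differences bounded by $2r_k$. By Azuma's inequality, their sum
exceeds $K\sqrt B/2$ with probability at most $e^{-K^2/32}$. Otherwise
$\Theta(x_t-z_t)\le(9/2+K/2)\sqrt B\le K\sqrt B$. A union bound over $s$ and $t$ finishes
the proof.
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that $\mathcal E$ holds and that the table is correct. Let a call
$\Relax(\cF,\ell,\rho)$ start at a point $x$ such that
\begin{equation}\label{eq:pre}
\dist(x,Z_\ell)\le\rho\qquad\text{and}\qquad
\cA:=\{m:\ip{a_m}x+W\rho>b_m(G_{\ell+1})\}\in\cF .
\end{equation}
Then all steps of the call are valid, and the call ends in $Z_{\ell+4}$.
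\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

The last lemma limits the damage done by incorrect tables. It makes no validity
assumption, and it relies on $\gamma<1$.

\begin{lemma}\label{lem:contain}
Let $(Z,G)$ be either $(Z_\ell,G_\ell)$ with $\ell\ge0$, or $(\{0\},\epsilon)$. Let
$0<r\le2$ and $C_1=1+4/(1-\gamma)$. Consider a run of consecutive steps, with
deterministic numbers $\upsilon_k\ge G$ such that
\[
\eta_k\le\upsilon_k^{1-\gamma},\qquad\sum\upsilon_k^2\le K^{-C_1}r^2 .
\]
If the run starts within distance $r/2$ of $Z$, then with conditional probability at least
$1-e^{-K/2}$ it stays within distance $r$ of $Z$.
\end{lemma}
\begin{proof}
Let $V_k=\dist(x_k,Z)^2$, and suppose that $V_k\le r^2$. Then $\|g_k\|\le G+r\le2r$, and
so $\omega_k\le r$. Let $z^+$ be the result of one proximal step from a point of $Z$
nearest to $x_k$. Then $z^+\in Z$. Put $w=x_k-h_kg_k-z^+$. By Lemma~\ref{lem:prox}(c),
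$\|w\|\le2r$. Also $\|\beta_k\|\le2\epsilon^3$ and $\upsilon_k\ge\epsilon$. Hence
\[
V_{k+1}\le\|w+\xi_k+\beta_k\|^2
\le V_k+5\omega_k^2-2h_k\|g_k-g(z^+)\|^2+2\ip w{\xi_k}+\upsilon_k^2 .
\]
Since $|2\ip w{\xi_k}|\le8r\omega_k$, Hoeffding's lemma gives
\[
\E\big[e^{KV_{k+1}/r^2}\,\big|\,\text{past}\big]\le e^{K(V_k+E_k)/r^2},\qquad
E_k=37K\omega_k^2-2h_k\|g_k-g(z^+)\|^2+\upsilon_k^2 .
\]
If $\|g_k\|\ge K^{2/(1-\gamma)}\upsilon_k$, then $\|g_k\|\ge2G$, and
\[
2h_k\|g_k-g(z^+)\|^2\ge\frac{\eta_k\|g_k\|^{1+\gamma}}{2p}
\ge\frac{K^2\omega_k^2}{2p}\ge37K\omega_k^2 .
\]
Otherwise $\omega_k^2\le K^{4\gamma/(1-\gamma)}\upsilon_k^2$. In both cases
$E_k\le K^{4/(1-\gamma)}\upsilon_k^2$, and these bounds sum to at most $r^2/4$.

Stop at the first time that $V_k>r^2$. The stopped value of $e^{KV_k/r^2}$ has mean at most
$e^{K/2}$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
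Let $I$ be the number of rounds. Since $\rho_q=2\epsilon$, we have $I\le q$. There are at
most $K$ tables, and $\rho_i\ge y_i^{1-\gamma}G_{4i}^\gamma$. So by Lemma~\ref{lem:size}
there is $C_2$, depending only on $n$, such that the number $N_i$ of steps in round $i$
satisfies
\begin{equation}\label{eq:Ni}
N_i\le\frac{K^{C_2}\rho_i}{y_i^{1-\gamma}G_{4i}^\gamma},\qquad\text{that is,}\qquad
N_iy_i^2\le\frac{K^{C_2}\rho_i^2}{P^3}.
\end{equation}
Take $q\ge C_1+C_2+9$. Substituting the definition of $y_i$ gives
$N_i\le K^{C_2}P^3(2/\epsilon)^{2\gamma/(1+\gamma)}$. Hence
$\sum_iN_i\le P^4\epsilon^{-2\gamma/(1+\gamma)}=T$, and the schedule fits in $T$ steps.

We claim that $\dist(x,Z_{4i})\le\rho_i/2$ after $i$ rounds, outside the failure events of
Lemmas~\ref{lem:track} and~\ref{lem:contain}. This holds for $i=0$. Split round $i$ into
three parts.
\begin{itemize}
\item Before the correct table, apply Lemma~\ref{lem:contain} with $Z=Z_{4i}$,
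$r=\rho_i$ and $\upsilon_k=y_i$. The iterate stays within $\rho_i$ of $Z_{4i}$.
\item For the correct table, \eqref{eq:pre} holds because $\cF=2^{\cM}$. By
Lemma~\ref{lem:main} this call ends in $Z_{4i+4}$.
\item After the correct table, apply Lemma~\ref{lem:contain} with $Z=Z_{4i+4}$,
$r=\rho_{i+1}/2$ and $\upsilon_k=K^4y_i$. This proves the claim for $i+1$.
\end{itemize}
The condition on $\sum\upsilon_k^2$ holds both times by \eqref{eq:Ni}, because
$P\ge4K^{C_1+C_2+8}$.

The stopping rule of Algorithm~\ref{alg:full} now gives
\[
\|g(x_T)\|\le G_{4I}+\rho_I/2\le P^3G_{4I}\le P^7\epsilon .
\]
Apply Lemma~\ref{lem:contain} once more, to all rounds together, with $Z=\{0\}$, $r=2$, and
$\upsilon_k=y_i$ in round $i$. This gives $\|x_T\|\le2$. By convexity,
$f(x_T)-f^*\le2\epsilon^{1-7/q}$.

The failure events have total probability at most $T^2e^{-K^2/32}+(2q+1)e^{-K/2}$. Since
$\eta_k\le1$ and $|d_k|\le1+\|x_k\|$, concavity gives the sure bound
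$(1+\|x_k\|)^{1-\gamma}\le2+k$. So $f(x_T)-f^*$ is always bounded by a polynomial in $T$,
and the failure events contribute at most $\epsilon$ to the expectation. Thus
\[
\E f(x_T)-f^*\le3\epsilon^{1-7/q}=3\,T^{-(1-\frac7q)/(\frac{2\gamma}{1+\gamma}+\frac4q)} .
\]
Choose $q$ large enough, and then $T_0$.
\end{proof}

\begin{remark}
The proof also shows that, with probability tending to one, all iterates lie within $2R$
of $x^*$. The acceleration therefore does not rely on large excursions.
\end{remark}

\section{Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$,
$p\ge C^{1/\gamma}$, $T\ge1$ and $\delta=0$, and let $\eta_0,\dots,\eta_{T-1}\ge0$ be
deterministic. Then there are $f$ and $x_0$ satisfying Assumptions~\ref{as:smooth}
and~\ref{as:ridge}, with $n=p$ and $\varkappa=1$, such that
\[
\E f(x_T)-f^*\ge c_{p,\gamma}\,LR^2\,T^{-\frac{1+\gamma}{2\gamma}-\frac C\gamma p^{-\gamma/2}},
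\]
where $c_{p,\gamma}>0$ depends only on $p$ and $\gamma$.
\end{theorem}

We again take $L=R=1$, and write $x=(y,z)\in\R^{p-1}\times\R$ and $g=(g_y,g_z)$. The hard
cost has $\|g_y\|^\gamma$ comparable to a multiple of $\|y\|$ near the origin. The powerball
map then acts linearly on $y$, and long steps make $y$ unstable. The resulting noise
spoils the slow coordinate $z$. As in \cite{arcsine}, we measure instability by expected
logarithmic growth.

\begin{lemma}\label{lem:growth}
There are absolute constants $p_0\ge2$ and $c_1\in(0,1]$ such that the following holds for
$p\ge p_0$. Let $(y^+,z^+)$ be the result of one step of size $\eta$ from a point with
$y\ne0$. Put $s_y=\eta p^{-\gamma/2}\|g_y\|^\gamma/\|y\|$. Then
\[
\E\log\frac{\|y^+\|}{\|y\|}\ge-\frac{\min\{s_y,1\}}{\sqrt p},\qquad\text{and}\qquad
\E\log\frac{\|y^+\|}{\|y\|}\ge c_1(1+\log s_y)\quad\text{if }s_y\ge1 .
\]
\end{lemma}
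\begin{proof}
In this proof $c,C$ are absolute constants. Let
$s=\eta p^{-\gamma/2}\|g\|^\gamma/\|y\|\ge s_y$, and let $u_y$ be the $y$-part of the
direction $u$. Let $\vartheta$ be the cosine of the angle between $y$ and $u_y$, and put
$v=\eta\sigma(\ip gu,\gamma)\|u_y\|/\|y\|$. Then
\[
\|y^+\|^2/\|y\|^2=1+Y,\qquad Y=v^2-2\vartheta v .
\]
Here $|v|=s|U|^\gamma\|u_y\|$, where $U/\sqrt p$ is distributed as a coordinate of $u$.
Also $\vartheta$ is distributed as a coordinate of a uniform unit vector in $\R^{p-1}$. For
large $p$, the densities of these coordinates give
\[
\Pr(|v|\ge s/4)\ge c,\quad\E v^8\le Cs^8,\quad\E\frac1{(1-\vartheta^2)^2}\le C,\quad
\E\frac{\vartheta^4}{(1-\vartheta^2)^2}\le\frac C{p^2},\quad
\E|\log(1-|\vartheta|)|\le\frac C{\sqrt p}.
\]

Since $1+Y\ge1-\vartheta^2$, we have $\log(1+Y)\ge Y-Y^2/(1-\vartheta^2)$. Use
$Y^2\le2v^4+8\vartheta^2v^2$ and the Cauchy--Schwarz inequality to get
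\[
\E\log(1+Y)\ge-2\E[\vartheta v]+cs^2-C(s^4+s^2/p).
\]
Moreover $\E[\vartheta v]=c_0\eta\|g\|^{\gamma-1}\ip{g_y}y/\|y\|^2\le s_y/\sqrt p$. This
proves the first claim when $s\le s_0$, for a small absolute constant $s_0\le1$.

Since $1+Y\ge(1-|\vartheta|)(1+v^2)$, we also have
$\E\log(1+Y)\ge c\log(1+s^2/16)-C/\sqrt p$. For large $p$ this is nonnegative when
$s\ge s_0$, and at least $2c_1(1+\log s)$ when $s\ge1$.
\end{proof}

Let $\theta=4p^{-\gamma/2}/c_1$. We choose $C$ in Theorem~\ref{thm:lower} so that
$p\ge p_0$ and $\theta\le1/2$. For $\lambda>0$ put
\[
N(\lambda)=\#\{k:\eta_k\lambda\ge1\},\qquad A(\lambda)=\sum_k\min\{\eta_k\lambda,1\}.
\]

\begin{lemma}\label{lem:scale}
If $A(\lambda_1)\ge1$, then some $\lambda\ge\lambda_1$ satisfies
$N(\lambda)\ge\theta A(\lambda)$ and $(\lambda/\lambda_1)^{1-\theta}\le A(\lambda)\le T$.
\end{lemma}
\begin{proof}
Take the smallest $\lambda\ge\lambda_1$ with $N\ge\theta A$. It exists because $N$ is
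right-continuous, $A$ is continuous, and $N=A$ for large arguments. Below this value,
$d\log A/d\log\lambda=1-N/A\ge1-\theta$ except at finitely many points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
From now on $c,c',c_2,c_3$ are positive constants that depend only on $p$ and $\gamma$.
Start from a point with $\|y_0\|=z_0=1/2$. Almost surely $y_k\neq0$ for all $k$.

\emph{The case $\gamma=1$.} Let $\lambda_1=T^{-1/(1-\theta)}/(2\sqrt p)$. If
$A(\lambda_1)<1$, take $\lambda=\lambda_1$. Otherwise take $\lambda$ from
Lemma~\ref{lem:scale}. In both cases $\lambda\le1/(2\sqrt p)$, so $f=\sqrt p\lambda\|y\|^2$
is $1$-smooth, and $s_y=2\eta_k\lambda$ at step $k$. Lemma~\ref{lem:growth} gives
$\E\log(\|y_T\|/\|y_0\|)\ge c_1N-2A/\sqrt p\ge-2$. By Jensen's inequality,
$\E f(x_T)\ge c\lambda_1\ge cT^{-1-2\theta}$.

\emph{The instance for $\gamma<1$.} Let $k_0=\lceil4/(c_1\gamma)\rceil$. Call the $k_0-1$
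largest stepsizes \emph{exceptional} (all of them, if there are fewer). Let $\Sigma$ be the
sum and $\eta_*$ the maximum of the remaining stepsizes. Put
\[
\Sigma_0=T^{\frac1{1-\theta}-\frac{1-\gamma}2}\le T^{\frac{1+\gamma}2+2\theta},\qquad
X=\max\{1,\Sigma/\Sigma_0\}.
\]
If $X=1$, take $\lambda=1$. If $X>1$, let $\lambda_1=1/(\Sigma_0X^{1-\gamma})$. Then
$\Sigma\lambda_1=X^\gamma\ge1$, so $A(\lambda_1)\ge1$, and we take $\lambda$ from
Lemma~\ref{lem:scale}. Let $\alpha=(2\sqrt p\lambda)^{-1/(1-\gamma)}$ and
\[
f(y,z)=\sum_{j=1}^{p-1}\phi(y^{(j)})+\frac\mu2z^2,\qquad\phi(0)=0,\quad
\phi'(t)=\gamma\sgn(t)\min\{|t|,\alpha^{1-1/\gamma}|t|^{1/\gamma}\},
\]
where $y^{(j)}$ are the coordinates of $y$, and $\mu\in(0,1]$ is chosen below. This cost is
convex, separable and $1$-smooth, with $f^*=0$. Let $Q=\E\sum_k\omega_k^2$.

\emph{Step 1: $1+Q\ge c_2X^2$ for every $\mu$.} We may assume that $X>1$. We use
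$\gamma^\gamma\ge1/2$ and $p^{(\gamma-1)/2}\|y\|\le\|y\|_{2/\gamma}\le\|y\|$. At step $k$ these
give:
\begin{itemize}
\item $s_y\le2p^{(1-\gamma)/2}\eta_k\lambda$ always;
\item $s_y\ge\eta_k\lambda$ if $\|y_k\|\le\alpha$;
\item $\omega_k\ge\alpha\eta_k\lambda$ if $\|y_k\|>\alpha$, because $\|g_y\|$ increases along rays.
\end{itemize}
Let $\pi_k=\Pr(\|y_k\|>\alpha)$ and
$\Xi=\sum_{k:\eta_k\lambda\ge1}(1+\log(\eta_k\lambda))\ge N$. Lemma~\ref{lem:growth} and the
inequality $1+\log t\le t^2$ for $t\ge1$ give
\[
\E\log\frac{\|y_T\|}{\|y_0\|}\ge c_1\Xi-2p^{-\gamma/2}A-\sum_k\pi_k(\eta_k\lambda)^2
\ge\frac{c_1}2\,\Xi-\frac Q{\alpha^2}.
\]
Since $\ip y{g_y}\ge0$, we also have $\E\|y_T\|^2\le\|y_0\|^2+Q$. So by Jensen's inequality
the left side is at most $\frac12\log(1+4Q)$. Therefore
\[
Q\ge\tfrac14c_1\alpha^2N\qquad\text{or}\qquad\log(1+4Q)\ge\tfrac12c_1\Xi .
\]

In the first case put $\nu=\lambda/\lambda_1\le T^{1/(1-\theta)}$. Then
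$N\ge\theta\nu^{1-\theta}$, and by the definition of $\Sigma_0$,
\[
Q\ge c\,\lambda_1^{-\frac2{1-\gamma}}\,\nu^{1-\theta-\frac2{1-\gamma}}
\ge c\,X^2\,\Sigma_0^{\frac2{1-\gamma}}\,T^{1-\frac2{(1-\gamma)(1-\theta)}}=cX^2 .
\]

In the second case put $M=\max\{\eta_*\lambda,1\}$. At least $k_0$ stepsizes are at least
$\eta_*$, so
\[
\Xi\ge N+k_0\log M\ge k_0\log(NM)-c' .
\]
Also $X^\gamma\le\Sigma\lambda\le NM+A\le2NM/\theta$. Since $c_1k_0\gamma/2\ge2$, we obtain
$1+4Q\ge cX^2$. This completes Step 1.

\emph{Step 2: the noise remains in $z$.} Given the past, the increment $z_{k+1}-z_k$ has
mean of absolute value at most $\eta_k|\mu z_k|^\gamma\le\omega_k$. Its variance is at least
$c\omega_k^2$. Indeed, the variance of the last coordinate of $\sigma(\ip eu,\gamma)u$ is a
positive continuous function of the unit vector $e$. Hence both of the following hold:
\[
\E[z_{k+1}^2\mid\text{past}]\ge z_k^2-2\eta_k\mu^\gamma|z_k|^{1+\gamma}+c\omega_k^2,\qquad
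\E[z_{k+1}^2\mid\text{past}]\ge c'(z_k^2+\omega_k^2).
\]
Let $0<D\le X$, and choose $\mu$ by $\mu^\gamma=D^{1-\gamma}/(4\Sigma_0X)\le1$. Put
$V_k=\E z_k^2+D^2$. Since $|z|^{1+\gamma}\le D^{\gamma-1}(z^2+D^2)$, the first inequality gives
\[
V_{k+1}\ge\Big(1-\frac{\eta_k}{2\Sigma_0X}\Big)V_k+c\,\E\omega_k^2 .
\]
We use this at the nonexceptional steps. There the factors have product at least $1/2$,
because $\Sigma\le\Sigma_0X$. At each of the fewer than $k_0$ exceptional steps we use the
second inequality, which gives $V_{k+1}\ge c'(V_k+\E\omega_k^2)$ for $c'\le1$. Hence
$V_T\ge c_3(1+Q)$, with $c_3$ independent of $D$.

We may take $c_2,c_3\le1$. Choose $D^2=c_2c_3X^2/2$. Then $\E z_T^2\ge D^2$ by Step 1, and
\[
\E f(x_T)\ge\frac{\mu D^2}2=\frac{D^{(1+\gamma)/\gamma}}{2(4\Sigma_0X)^{1/\gamma}}
\ge cX\,\Sigma_0^{-1/\gamma}\ge c\,T^{-\frac{1+\gamma}{2\gamma}-\frac{2\theta}\gamma}.\qedhere
\]
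\end{proof}

\begin{remark}
For a fixed schedule, $x_T$ depends continuously on $\delta$ at $\delta=0$. By Fatou's lemma
the lower bound persists, with half the constant, for all sufficiently small probing radii.
How small depends on the schedule, and we make no claim for larger radii.
\end{remark}

\section{Conclusions}\label{sec:conc}
Take $n=p\ge C^{1/\gamma}$, a fixed $\varkappa\ge1$, exact directional derivatives and
$\gamma\in(0,1)$. The best exponent that deterministic nonnegative stepsizes give to
\eqref{eq:iter} on smooth problems \eqref{eq:problem} then lies between
\[
\frac{1+\gamma}{2\gamma}\qquad\text{and}\qquad
\frac{1+\gamma}{2\gamma}+\frac C\gamma p^{-\gamma/2}.
\]
For $\gamma=1$ it is at most $1+C/\sqrt p$. So in large fixed dimension each fixed
$\gamma\in(0,1)$ beats every such schedule for the linear method. This includes the range
$[1/2,1)$ used in \cite{zb}. On the other hand, no fixed $\gamma>1/3$ reaches the rate
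$T^{-2}$ once $p$ is large.

The threshold $T_0$ in Theorem~\ref{thm:upper} is enormous, so the schedule establishes an
exponent and is not a practical method. The lower bound applies to the class of all smooth
convex costs, but the upper bound is proved only for \eqref{eq:problem}. General convex
costs, fixed coordinate directions, noisy values and nonconvex costs are not covered by
the upper bound.

\begin{thebibliography}{99}\small
\bibitem{yuan} Y. Yuan, M. Li, J. Liu, and C. J. Tomlin, ``On the Powerball method for
optimization,'' arXiv:1603.07421, 2016.
\bibitem{zb} S. Zhang and C. P. Bailey, ``Accelerated zeroth-order algorithm for stochastic
distributed nonconvex optimization,'' arXiv:2109.03224, 2021.
\bibitem{zoom} S. Zhang, T. Liu, H. Zhang, and D. Xie, ``Nonlinear-gain distributed
zeroth-order optimization for networked black-box control,'' arXiv:2605.25306, 2026.
\bibitem{ns} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex
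functions,'' \emph{Found. Comput. Math.}, vol. 17, 2017.
\bibitem{grimmer} B. Grimmer, ``Provably faster gradient descent via long steps,''
arXiv:2307.06324, 2023.
\bibitem{silver} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging:
Silver stepsize schedule for smooth convex optimization,'' \emph{Math. Program.}, 2025.
\bibitem{yeliu} Y. Ye and K. Liu, ``Silver rate is (almost) optimal for gradient descent,''
arXiv:2609.09152, 2026.
\bibitem{jeong} Y. Jeong and Y. Hong, ``Silver rate is sharp for gradient descent,''
arXiv:2611.30100, 2026.
\bibitem{breaks} ``Adaptive gradient descent breaks the silver rate,'' arXiv:2612.38130, 2026.
\bibitem{arcsine} J. M. Altschuler and P. A. Parrilo, ``Acceleration by random stepsizes:
Hedging, equalization, and the arcsine stepsize schedule,'' arXiv:2412.05790, 2024.
\bibitem{ddj} D. Davis, D. Drusvyatskiy, and L. Jiang, ``Gradient descent with adaptive
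stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.
\bibitem{bsls} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan,
``Big-step-little-step: Efficient gradient methods for objectives with multiple scales,''
in \emph{Proc. COLT}, 2022.
\bibitem{bzj} M. Blanchard, J. Zhang, and P. Jaillet, ``Memory-constrained algorithms for
convex optimization via recursive cutting-planes,'' arXiv:2306.10096, 2023.
\bibitem{brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{guler} O. G\"uler, ``On the convergence of the proximal point algorithm for convex
minimization,'' \emph{SIAM J. Control Optim.}, vol. 29, 1991.
\end{thebibliography}

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:main}}
We use induction on $|\cF|$. If $\cF=\{\emptyset\}$, then $\psi_m(x)\le G_{\ell+1}$ for all
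$m$, and so $x\in Z_{\ell+4}$.

Now let $|\cF|>1$, and let $j_0$ be the largest integer with $G_{j_0}<2\rho$. Then
$\|g(x)\|\le G_\ell+G_{j_0+1}/2$. If $j_0<\ell+4$, there is no phase and $x\in Z_{\ell+4}$.
Otherwise $x\in Z_{j_0+1}$. It therefore suffices to prove the following statement.
\begin{quote}
If phase $j$ starts at a point $\hat x\in Z_{j+1}$, and all earlier steps of the call were
valid, then all steps of the phase are valid and the phase ends in $Z_j$.
\end{quote}

\emph{(i) Preliminary facts.} As long as all steps are valid, Lemma~\ref{lem:size} and
\eqref{eq:valid} keep the iterate within $W\rho/2$ of $x$. In particular,
\begin{equation}\label{eq:inA}
\psi_m(\hat x)>G_{\ell+1}\ \Longrightarrow\ m\in\cA .
\end{equation}
By Lemma~\ref{lem:prox}(a), the proximal sequence from $x$ stays within $\rho$ of $Z_\ell$.
By $\mathcal E$ and Lemma~\ref{lem:size}, it stays within $K^{-11}\rho$ of the iterate. Thus
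\begin{equation}\label{eq:near}
\dist(\hat x,Z_\ell)\le2\rho .
\end{equation}

From now on $r_1,r_2,\dots$ denote the nominal lengths of the main steps of this phase, and
$s_i=r_1+\dots+r_i\le2\Lambda$. Let $\bar z$ be the proximal sequence from $\hat x$; it stays
in $Z_{j+1}$. We use three further facts.
\begin{itemize}
\item Main step $i$ and its recursive call contribute at most $2r_i^2$ to the sum of squared
nominal lengths.
\item If main step $i$ is valid, its weight $h$ is at least $r_i/(pG_{j+6})$.
\item The length $r_i$ is a $(1/H)$-Lipschitz function of $s_{i-1}$, and $r_i\ge\epsilon/H$.
\end{itemize}

\emph{(ii) A nearby point with small gradient.} Let $t$ be the time just after main step $i$,
or just after its recursive call, and suppose that all steps so far are valid. We claim that
there are a point $z$ and a time $t'\le t$ such that
\begin{equation}\label{eq:chain}
\|x_t-z\|\le K^{12}r_i,\qquad\|g(z)\|\le\|g(\bar z_{t'})\|+G_{j-2},
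\end{equation}
and the main steps of the phase before $t'$ have total length at least $s_i/4$.

For integers $\nu\ge-1$ put $\lambda_\nu=2^\nu K^{20}r_i$. For $\nu\ge0$, let $t_\nu$ be the
time at which the first main step $i'$ with $s_{i'}>s_i-\lambda_\nu$ starts. Set $t_{-1}=t$.

For $\nu\ge0$, a main step $i'$ in $[t_\nu,t)$ has $r_{i'}\le r_i+(\lambda_\nu+r_{i'})/H$, and so
$r_{i'}\le3K^{-20}\lambda_\nu$. Hence the main steps in $[t_\nu,t)$ have total length at most
$(1+3K^{-20})\lambda_\nu$. They have total length at least $\lambda_\nu$ if $\lambda_\nu\le s_i$.
This has two consequences.
\begin{itemize}
\item On any window inside $[t_\nu,t)$, the error bound in $\mathcal E$ is at most
$4K^{-9}\lambda_\nu$.
\item If $\lambda_\nu\le s_i$, the weights in $[t_\nu,t_{\nu-1})$ sum to at least
$\lambda_\nu/(4pG_{j+6})$.
\end{itemize}
Let $\nu^*$ be the largest $\nu\ge0$ with $\lambda_\nu\le s_i/2$, or $-1$ if there is none.
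Set $t'=t_{\nu^*}$. The main steps before $t'$ have total length at least $s_i/4$. The time
$t_{\nu^*+2}$ is the start of the phase, so the point $z^{(\nu^*)}=\bar z_{t'}$ is within
$16K^{-9}\lambda_{\nu^*}$ of $x_{t'}$.

For $\nu=\nu^*,\dots,0$, let $z^{(\nu-1)}$ be the value at time $t_{\nu-1}$ of the proximal
sequence from $x_{t_\nu}$. It is within $16K^{-9}\lambda_{\nu-1}$ of $x_{t_{\nu-1}}$. By
Lemma~\ref{lem:prox}(b),
\[
\|g(z^{(\nu-1)})\|\le\|g(z^{(\nu)})\|+16K^{-9}\lambda_\nu\cdot\frac{4pG_{j+6}}{\lambda_\nu}
=\|g(z^{(\nu)})\|+64pG_{j-3}.
\]
There are $\mathcal O(\log K)$ values of $\nu$, so these increments sum to at most $G_{j-2}$.
The point $z=z^{(-1)}$ satisfies \eqref{eq:chain}.

\emph{(iii) Each recursive call satisfies \eqref{eq:pre}.} Let $t$ be the time just after main
step $i$, and suppose that all steps so far are valid. By \eqref{eq:chain},
$\dist(x_t,Z_{j+2})\le K^{12}r_i$, which is the first condition. For the second, let
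\[
\cA'=\{m:\ip{a_m}{x_t}+WK^{12}r_i>b_m(G_{j+3})\}.
\]
We have $\cA'\subseteq\cA$, because $\|x_t-x\|\le W\rho/2$ and $K^{12}r_i\le\rho/2$. So
$\cA'\in\cF$, and it remains to show that $\cA'\ne S$.

Suppose that $\cA'=S$. Then $\cA=S$, since $S$ is maximal. Define the margins
$M_m=b_m(G_{j+3})-\ip{a_m}{\bar z_t}$. By Lemma~\ref{lem:ridge}(a), $\psi_m\le G_{j+2}$ on
$Z_{j+1}$. So $M_m\ge G_j$ and $\ip{a_m}{\hat x}\le b_m(G_{j+3})$ for every $m$. There are two
cases.
\begin{itemize}
\item If $\psi_{m^*}(\bar z_t)\le G_{j-2}$, then, because the table is correct,
\[
M_{m^*}\ge\gap_{m^*,j}\ge\Delta_{m^*,j}/K\ge K^{-13}s_i/2 .
\]
\item Otherwise $\|g(\bar z_t)\|\ge G_{j-2}/C_0\ge4nG_{\ell+1}$. Apply
Lemma~\ref{lem:ridge}(b) with $G=G_{\ell+1}$. By \eqref{eq:inA} the resulting mode $m$ lies in
$\cA=S$, and
\[
M_m\ge\ip{a_m}{\hat x-\bar z_t}
\ge\frac{s_i}{pG_{j+6}}\cdot\frac{G_{j-2}^2}{4nC_0^3G_{j+1}}\ge K^{-12}s_i .
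\]
\end{itemize}
In both cases some $m\in S$ has $M_m\ge K^{-14}(s_i+G_j)$. On the other hand, every main step
so far has length at most $(s_i+G_j)/H$. So by $\mathcal E$,
\[
\|x_t-\bar z_t\|+WK^{12}r_i\le\Big(\frac{2K}{\sqrt H}+\frac{WK^{12}}H\Big)(s_i+G_j)
\le K^{-14}(s_i+G_j).
\]
Hence $m\notin\cA'$, a contradiction.

By the induction hypothesis, the recursive call has only valid steps and ends in $Z_{j+6}$.
This makes the next main step valid. The first main step is valid because
$\hat x\in Z_{j+1}$. So all steps of the phase are valid.

\emph{(iv) The phase ends in $Z_j$.} Let $i$ be the last main step and $t$ the end of the
phase. Then $s_{i-1}<\Lambda\le s_i$, so $r_i\le(G_j+r_i)/H$, and thus $r_i\le2G_j/H$. By
\eqref{eq:chain} and smoothness,
\[
\|g(x_t)\|\le\|g(\bar z_{t'})\|+G_{j-2}+G_j/2 .
\]
It remains to show that $\|g(\bar z_{t'})\|\le G_{j-1}$. The weights from the start of the
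phase to time $t'$ sum to $\tau\ge\Lambda/(4pG_{j+6})\ge\Lambda/G_{j+7}$.

If $\Lambda=K^{12}\rho$, then Lemma~\ref{lem:prox}(b) and \eqref{eq:near} give
$\|g(\bar z_{t'})\|\le G_\ell+2G_{j-5}\le G_{j-1}$.

Otherwise $\Lambda=K^{12}\Delta_{m^*,j}$ and $\Delta_{m^*,j}<\rho<G_J$. By the choice of $m^*$
and the correctness of the table, every $m\in\bigcup\cF$ has $\gap_{m,j}\le K^{-12}\Lambda$.
Suppose that $\|g(\bar z_{t'})\|>G_{j-1}$. Lemma~\ref{lem:ridge}(b) with $G=G_{j-2}$ then gives
a mode $m$, which lies in $\cA\subseteq\bigcup\cF$ by \eqref{eq:inA}, such that
\[
\gap_{m,j}\ge\ip{a_m}{\hat x}-b_m(G_{j-2})
\ge\frac\Lambda{G_{j+7}}\cdot\frac{G_{j-1}^2}{4nC_0G_{j+1}}
=\frac{K^{-10}\Lambda}{4nC_0}>K^{-12}\Lambda .
\]
This contradiction completes the proof. \qed

\end{document}
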